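# Polyhedral and Complexity Results for Network Loading with Few Commodities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Network loading problems ask for the cheapest integer edge capacities that accommodate a set of demands. We study them on arbitrary networks with a fixed number $k$ of commodities, for models with one capacity size, no routing costs and no existing capacity. The demands are part of the input.

With bifurcated routing, the undirected problem is strongly $\mathcal{NP}$-hard for two commodities. Moreover, for some two-commodity instances on $n$ nodes, every linear description of the convex hull of the feasible capacity vectors needs $2^{\Omega(n/\log n)}$ inequalities, even with additional variables.

With non-bifurcated routing the opposite holds. For every fixed $k$, the undirected and bidirected problems are polynomially solvable, and the edge capacity polytopes can be linked into an exact formulation of that convex hull of polynomial size. The exponent of $n$ is $O(k^2)$, and $O(k)$ on planar networks. For the undirected model the planar bound is optimal under the Exponential Time Hypothesis. On networks with one-way arcs and binary encoded costs, the non-bifurcated problem is polynomially solvable for two commodities and $\mathcal{NP}$-hard for three.

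*Keywords: network design, network loading, extended formulations, computational complexity*

## 1 Introduction

In the network loading problem, units of capacity are bought on the edges of a network so that given commodities can be routed simultaneously at minimum cost. A commodity may be split over several paths (bifurcated routing), or it may have to follow one path (non-bifurcated routing). A unit of capacity may be shared by the two directions of an edge (undirected), be available in full to each direction (bidirected), or belong to a single arc (one-way). Our models have one capacity size, no routing costs and no existing capacity.

Polyhedral work on the problem has concentrated on small parts of the network. For bifurcated routing, Magnanti et al. [18] describe the convex hull for one edge and for three nodes, and cut-based inequalities are developed in [2, 19]. For non-bifurcated routing, the single edge is studied by Brockmüller et al. [3], Atamtürk and Rajan [1], and van Hoesel et al. [15]. The last paper shows that optimization over this edge capacity polytope is already $\mathcal{NP}$-hard, and it closes by suggesting the study of larger structures. Its hardness proofs use many commodities. We therefore ask whether an entire network can be handled exactly when it carries only a few.

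For one commodity all our models are shortest path problems, although Chopra et al. [6] show that routing costs make the bifurcated problem hard. If the total demand fits into one unit of capacity, we obtain Steiner problems. For a fixed number of terminals these are solved by the methods of Dreyfus and Wagner [8] and Feldman and Ruhl [11]. Erickson et al. [9] treat single-commodity flows with concave costs. The cost of integer capacity is not concave, however: adding a commodity to a heavily loaded edge can cost more than adding it to a lightly loaded one. To our knowledge, the complexity for a fixed number of commodities was open for both types of routing. Table 1 lists our answers.

| capacity | bifurcated | non-bifurcated |
|---|---|---|
| undirected | $\mathcal{NP}$-hard for $k=2$ | polynomial for every fixed $k$ |
| bidirected | $\mathcal{NP}$-hard for $k=4$ | polynomial for every fixed $k$ |
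| one-way | $\mathcal{NP}$-hard for $k=2$ | polynomial for $k=2$, $\mathcal{NP}$-hard for $k=3$ |

Table 1: Complexity with $k$ commodities. Demands and costs are part of the input.

On a single edge, bifurcated routing is the easy case and non-bifurcated routing the hard one. On a network with few commodities the roles are reversed.

In Section 2 we formulate the models. Section 3 shows that the bifurcated problem is hard for two commodities and has no compact linear formulation. In contrast to the two-commodity result of Even et al. [10], the flows are continuous and the capacities unbounded. The same construction shows that single-commodity robust network design is hard for two scenarios. In Section 4 we prove that, for fixed $k$, the undirected and bidirected non-bifurcated problems have optimal routings of bounded treewidth, whatever the demands. Section 5 turns this into an algorithm and an exact formulation, and Section 6 bounds the exponent from below. The one-way model is the subject of Section 7.

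## 2 Models for Network Loading Problems

Let $G=(V,E)$ be a connected simple graph with $n$ nodes and edge costs $c_e\ge 0$. Let $Q$ be a set of $k$ commodities $(s^q,t^q,d^q)$ with $s^q\ne t^q$. The nodes $s^q$ and $t^q$ are called *terminals*. Demands are measured in units of capacity, so $d^q$ is a positive rational number. The *undirected bifurcated* model is

$$\min \sum_{e\in E}c_ex_e \tag{1}$$

$$\text{s.t.}\quad \sum_j f^q_{ij}-\sum_j f^q_{ji}=\begin{cases}d^q& i=s^q\\ -d^q& i=t^q\\ 0&\text{otherwise}\end{cases}\qquad \forall q\in Q,\ \forall i\in V \tag{2}$$

$$x_e\ge \sum_{q\in Q}(f^q_{ij}+f^q_{ji})\qquad \forall e=\{i,j\}\in E \tag{3}$$

$$f\ge 0,\quad x\in\mathbb Z_+^E. \tag{4}$$

The right-hand side of (3) is the *load* of $e$. In the *bidirected* model, called directed in [15], constraint (3) is replaced by $x_e\ge\sum_q f^q_{ij}$ and $x_e\ge\sum_q f^q_{ji}$. In the *one-way* model $G$ is a digraph, and every arc has its own cost and capacity variable.

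The *non-bifurcated* models require in addition that $f^q_{ij}\in\{0,d^q\}$. Removing cycles only lowers the loads, so we may assume that each commodity follows a simple path. A choice of one such path per commodity is a *routing*.

A vector $x$ is *feasible* if it extends to a solution $(x,f)$. The *capacity polyhedron* is the convex hull of the feasible vectors. The *extension complexity* of a polyhedron is the least number of inequalities in a linear system whose solution set can be mapped affinely onto it. It does not increase when we pass to a face or to an affine image.

## 3 Bifurcated Routing with Two Commodities

This section deals with model (1)–(4) for $k=2$. By the theorem of Hu [16], feasibility of $x$ is then decided by cuts alone. Nevertheless, the problem contains the following one.

VERTEX COVER (see Garey and Johnson [13])
INSTANCE: A graph $\Gamma$ with node set $U$ and edges $h_1,\dots,h_m$, and an integer $0\le K\le|U|$.
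QUESTION: Is there a set $W\subseteq U$ with $|W|\le K$ that meets every $h_i$?

We build a network in which unused capacity can be avoided only by sending half a unit of each commodity along a zigzag path. The path chooses one end of every $h_i$. Each choice must be supplied with a unit of commodity 1, and one unit can supply all choices of the same node of $\Gamma$.

### 3.1 The Network

Let $L=2m+5$. Every node gets a position in the square $[0,L]^2$. Different nodes may have the same position.

- The terminals are $s^1=(0,0)$, $t^1=(L,L)$, $s^2=(0,L)$ and $t^2=(L,0)$.
- There are five auxiliary nodes $o_S=(3,0)$, $o_E=(L,2m+2)$, $o_N=(1,L)$, $o_W=(0,1)$ and $o=(1,1)$.
- There are nodes $u_i=(2i,2i)$ for $1\le i\le m+1$, and $v_i=(2i+3,2i+2)$ for $0\le i\le m$.
- For $1\le i\le m$ and $w\in h_i$ there are nodes $a_{iw}=(2i+3,2i)$ and $b_{iw}=(2i+4,2i)$.

The edges are of three types.

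- *Straight* edges are horizontal or vertical. They are the edges of the *frame*, which is the cycle $s^1,o_S,t^2,o_E,t^1,o_N,s^2,o_W$, together with $o_Wo$, $oo_N$, $o_Sv_0$, $u_{m+1}o_E$ and all edges $u_iv_{i-1}$, $u_ib_{iw}$, $a_{iw}b_{iw}$, $a_{iw}v_i$.
- *Rising* edges have positive slope. They are $s^1t^1$, all edges $s^1u_i$, $s^1a_{iw}$, $v_it^1$, $b_{iw}t^1$, and the edges $b_{iw}a_{jw}$ for $i<j$ and $w\in h_i\cap h_j$.
- *Falling* edges have negative slope. They are $ot^2$ and all edges $s^2u_i$, $b_{iw}t^2$.

Let $\ell_e>0$ be the rectilinear distance between the ends of $e$. The cost $c_e$ is $\ell_e$ plus the number of terminals among these ends. The demands are

$$d^1=m+K+\tfrac52,\qquad d^2=m+\tfrac52 .$$

Write $x(\delta(v))$ for the total capacity of the edges at $v$. Every path from a source to its sink has $\ell$-length at least $2L$, and capacities are integer. Hence every feasible $x$ satisfies

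$$\sum_e \ell_ex_e\ \ge\ 2L(d^1+d^2), \tag{5}$$

$$x(\delta(v))\ \ge\ d^q+\tfrac12\qquad\text{for } v\in\{s^q,t^q\},\ q=1,2. \tag{6}$$

The sum of these five inequalities is

$$\sum_e c_ex_e\ \ge\ (2L+2)(d^1+d^2)+2. \tag{7}$$

We call a solution *tight* if (7) holds with equality, that is, if (5) and (6) all do. Equality in (5) is equivalent to the following three conditions.

- Every $x_e$ equals the load of $e$.
- Commodity 1 never moves left or down.
- Commodity 2 never moves left or up.

For $w\in U$ define $\xi_w(x)=\sum_{i:\,w\in h_i}x_{s^1a_{iw}}$.

### 3.2 Tight Solutions

**Lemma 3.1** *Let $W$ be an inclusion-wise minimal vertex cover with $|W|\le K$. Then there is a tight solution in which $x_{s^1u_i}=1$ for all $i$ and $\xi(x)$ is the characteristic vector of $W$.*

**Proof.** Choose $w_i\in h_i\cap W$ for every $i$, and write $a_i=a_{iw_i}$ and $b_i=b_{iw_i}$. By minimality, every node of $W$ is chosen at least once.

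On straight edges, commodity 1 is sent right or up, and commodity 2 right or down. Every frame edge has exactly one terminal as an end. Give it $\frac34$ of the commodity of that terminal and $\frac14$ of the other commodity. Give $\frac12$ of each commodity to every edge of the two paths

$$o_W,\,o,\,o_N\qquad\text{and}\qquad o_S,\,v_0,\,u_1,\,b_1,\,a_1,\,v_1,\,u_2,\,\dots,\,b_m,\,a_m,\,v_m,\,u_{m+1},\,o_E .$$

At each of $o_S,o_E,o_N,o_W$, both commodities are balanced, with $\frac34$ on one side and $\frac12+\frac14$ on the other. Each commodity also passes through the terminals of the other one with value $\frac14$.

Apart from its own terminals, commodity 2 now lacks one unit at each $u_i$ and has a surplus of one unit at $o$ and at each $b_i$. Send one unit of it on $ot^2$ and on each edge $s^2u_i$ and $b_it^2$. This gives a flow of value $\frac32+m+1=d^2$.

Commodity 1 lacks one unit at each $u_i$ and $a_i$, and has a surplus of one unit at each $v_i$ and $b_i$. Send one unit on each edge $s^1u_i$ and $v_it^1$. For each $w\in W$, let $i_1<\dots<i_p$ be the indices at which $w$ was chosen, and send one unit on each of

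$$s^1a_{i_1},\quad b_{i_1}a_{i_2},\quad\dots,\quad b_{i_{p-1}}a_{i_p},\quad b_{i_p}t^1 .$$

Finally send $K-|W|$ units on $s^1t^1$. This gives a flow of value $\frac32+m+1+K=d^1$.

All loads are integer, so we can take $x$ equal to the load. Then (5) holds with equality. The total load at a terminal of commodity $q$ is $d^q+2\cdot\frac14$, so (6) holds with equality as well. ■

**Lemma 3.2** *In a tight solution $x_{s^1u_i}\ge1$ for all $i$, and there is a vertex cover $W$ with $|W|\le K$. If $x_{s^1u_i}=1$ for all $i$, then $W$ can be chosen such that $\xi_w(x)\ge1$ for all $w\in W$.*

**Proof.** By equality in (5), all loads are integer, and each commodity uses an edge in at most one direction. We write $f^q_e$ for the amount. Commodity 2 cannot use rising edges and commodity 1 cannot use falling edges. Call $e$ *fractional* if $f^1_e\notin\mathbb Z$. Then only straight edges can be fractional. Flow conservation gives:

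$$\text{no terminal-free node set has exactly one fractional edge on its boundary.} \tag{8}$$

Commodity 1 cannot enter $s^1$, so it contributes exactly $d^1$ to the load at $s^1$. By equality in (6), commodity 2 contributes $\frac12$. It can enter $s^1$ only from $o_W$ and leave only to $o_S$. So it has value $\frac14$ on both edges, and

$$f^1_{s^1o_S}\equiv f^1_{s^1o_W}\equiv\tfrac34 \pmod 1. \tag{9}$$

In the same way, commodity 1 contributes $\frac12$ to the load at $t^2$. It can enter $t^2$ only from $o_S$, so $f^1_{o_St^2}=\frac14$. Conservation at $o_S$ now shows that $o_Sv_0$ is fractional.

By (8) applied to $\{v_0\}$, the edge $u_1v_0$ is fractional. For $1\le i\le m$, the only straight edges on the boundary of $\{u_i,v_i\}\cup\{a_{iw},b_{iw}:w\in h_i\}$ are $u_iv_{i-1}$ and $u_{i+1}v_i$. By induction, all edges $u_iv_{i-1}$ are fractional. Commodity 1 can enter $u_i$ only from $s^1$, so $x_{s^1u_i}\ge1$.

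For $i\le m$, applying (8) to $\{u_i\}$ yields a fractional edge $u_ib_{iw}$. Applying it to $\{b_{iw}\}$ shows that $a_{iw}b_{iw}$ is fractional too. Hence

$$W=\{w\in U:\text{ commodity 1 passes through some node } a_{iw}\}$$

is a vertex cover.

Let $w\in W$, and let $j$ be the least index such that commodity 1 passes through $a_{jw}$. The flow arrives from $s^1$ or from a node $b_{iw}$ with $i<j$. In the first case $\xi_w(x)\ge1$. In the second case $a_{iw}$ carries no flow of commodity 1, so all such flow into $b_{iw}$ comes from $u_i$. It leaves $b_{iw}$ on rising edges only. Therefore $f^1_{u_ib_{iw}}$ is a positive integer, and we charge $w$ to $u_i$.

The flow of commodity 1 into $u_i$ is the integer $x_{s^1u_i}$, and a positive part of it leaves on $u_iv_{i-1}$. So at most $x_{s^1u_i}-1$ nodes are charged to $u_i$. This proves the last assertion. By (9), the two frame edges at $s^1$ together carry at least $\frac32$ of commodity 1, and thus

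$$|W|\ \le\ \sum_{w\in U}\xi_w(x)+\sum_{i=1}^{m+1}(x_{s^1u_i}-1)\ \le\ d^1-\tfrac32-(m+1)\ =\ K .$$

■

### 3.3 Complexity and Size of Formulations

**Theorem 3.1** *The undirected bifurcated network loading problem with two commodities is strongly $\mathcal{NP}$-hard, even if both demands are multiples of $\frac12$.*

**Proof.** By Lemmas 3.1 and 3.2, the bound (7) is attained if and only if $\Gamma$ has a vertex cover of size at most $K$. All costs and demands are $O(m+|U|)$. ■

The next result needs no complexity assumption.

**Theorem 3.2** *For infinitely many $n$ there is an undirected bifurcated instance with $n$ nodes and two commodities whose capacity polyhedron has extension complexity $2^{\Omega(n/\log n)}$.*

**Proof.** Take $K=|U|$. Since $c>0$, inequality (7) defines a bounded face, whose vertices come from tight solutions. By Lemma 3.2 the inequalities $x_{s^1u_i}\ge1$ are valid on this face. Setting them to equality gives a smaller face $\Phi$. We claim that

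$$\{y\in\mathbb R^U:\ \xi(x)\le y\le \mathbf 1\text{ for some }x\in\Phi\}$$

is the vertex cover polytope of $\Gamma$. The set is convex, and it contains all characteristic vectors of vertex covers by Lemma 3.1. Conversely, Lemma 3.2 shows that for $x\in\Phi$ the vector $\xi(x)$ dominates a point of the vertex cover polytope. That polytope is upward closed within the unit cube, which proves the claim.

So the extension complexity of the vertex cover polytope exceeds that of the capacity polyhedron by at most $2|U|$. Göös et al. [14] construct graphs of bounded degree whose independent set polytopes have extension complexity $2^{\Omega(|U|/\log|U|)}$. The map $y\mapsto\mathbf 1-y$ transfers this bound to their vertex cover polytopes. For these graphs our network has $n=6m+11=O(|U|)$ nodes. ■

**Corollary 3.1** *The bifurcated problem is strongly $\mathcal{NP}$-hard for two commodities in the one-way model, and for four commodities in the bidirected model.*

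**Proof.** For the one-way model, replace each edge $e=\{i,j\}$ by an arc $(e',e'')$ of cost $c_e$ and arcs $(i,e')$, $(j,e')$, $(e'',i)$, $(e'',j)$ of cost zero. The optimal value is unchanged.

For the bidirected model, add a commodity $(t^q,s^q,d^q)$ for each $q$. An undirected solution becomes a bidirected one if each new commodity follows the reversed flow of the old one. Conversely, given a bidirected solution, average the flow of $q$ with the reversed flow of its copy. The resulting load of an edge is the mean of its two directed loads, so (3) holds. ■

In *single-commodity robust network design* we are given an undirected graph with edge costs and a list of integer supply vectors, called scenarios. We seek the cheapest integer capacities that admit a flow for each scenario separately. Sanità [22] proved $\mathcal{NP}$-hardness for three scenarios. We know of no earlier proof for two. The link with our construction is the classical passage from two flows to their sum and difference (see Sakarovitch [21]).

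**Corollary 3.2** *Single-commodity robust network design is strongly $\mathcal{NP}$-hard for two scenarios.*

**Proof.** Delete the frame edges and the nodes $o,o_W,o_N$, and use the costs $\ell$. Define two supply vectors with the following nonzero entries:

$$\sigma^1(s^1)=-\sigma^1(t^1)=m+K+1,\qquad \sigma^1(o_S)=-\sigma^1(o_E)=\tfrac12,$$

$$\sigma^2(s^2)=m+1,\qquad \sigma^2(t^2)=-m,\qquad \sigma^2(o_S)=\sigma^2(o_E)=-\tfrac12 .$$

The scenarios $\sigma^1+\sigma^2$ and $\sigma^1-\sigma^2$ are integer. Since $|\alpha|+|\beta|=\max\{|\alpha+\beta|,|\alpha-\beta|\}$, a vector $x$ serves both scenarios if and only if it admits simultaneous flows for $\sigma^1$ and $\sigma^2$.

Let $\psi^1(v)$ be the sum of the coordinates of $v$, and $\psi^2(v)$ the first coordinate minus the second. Every such $x$ satisfies

$$\sum_e\ell_ex_e\ \ge\ -\sum_{q=1,2}\sum_v\sigma^q(v)\psi^q(v),$$

with equality under the same three conditions as in (5). The solution of Lemma 3.1, restricted to the remaining edges, attains this bound. Conversely, suppose the bound is attained. The edge $o_Sv_0$ is the only edge at $o_S$, so it is fractional. From this point the proof of Lemma 3.2 applies, with $m+K+1$ units leaving $s^1$ on rising edges. ■

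## 4 Characteristics of Optimal Non-Bifurcated Routings

We treat the undirected and bidirected non-bifurcated models together. Fix an orientation of every edge. For a given routing, let $F_e$ and $B_e$ be the sets of commodities that cross $e$ forwards and backwards.

**Definition 4.1** *A loading function assigns a number $g(F,B)\ge0$ to every pair of subsets of $Q$, such that*

*(i). $g(F,B)=g(B,F)$, and $g(F,B)=0$ if and only if $F=B=\emptyset$,*

*(ii). $g(F,B)\le g(F',B')$ whenever $F\subseteq F'$ and $B\subseteq B'$,*

*(iii). $g(F\cup F',B\cup B')\le g(F,B)+g(F',B')$.*

A routing has *capacity vector* $x_e=g(F_e,B_e)$ and cost $\sum_ec_ex_e$. Its *support* is the union of its paths. With $d(S)=\sum_{q\in S}d^q$, the two models correspond to

$$g(F,B)=\lceil d(F\cup B)\rceil\qquad\text{and}\qquad g(F,B)=\max\{\lceil d(F)\rceil,\lceil d(B)\rceil\}.$$

The definition also covers several capacity sizes with prices proportional to $c_e$, and a single routing that must serve a set of demand vectors. We assume that $g$ is given as a table of its values.

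We first show that an optimal routing uses few edges near any node. The idea of rerouting through the centre of a ball is a discrete form of the cone comparison for minimal surfaces. Applied directly, it gives a bound that depends on the ratios of the demands. Averaging over a threshold removes this dependence.

**Lemma 4.1** *Let $g$ be a loading function, let $c_e=1$ for all $e$, and let $H$ be the support of an optimal routing. For a node $v$ of $H$ and an integer $r\ge1$, let $X$ be the set of nodes at distance at most $r$ from $v$ in $H$. Then at most $2kr$ edges of $H$ have both ends in $X$.*

**Proof.** Let $E_X$ be the set of these edges. Put $\gamma^q=g(\{q\},\emptyset)>0$, and let $\gamma_e$ be the largest $\gamma^q$ among the commodities that use $e$. Then $g(F_e,B_e)\ge\gamma_e$.

Fix $\theta>0$. For every commodity with $\gamma^q\le\theta$ whose path meets $X$, remove the part of the path between its first and last node in $X$. By (ii), no edge becomes more expensive. Every edge $e\in E_X$ with $\gamma_e\le\theta$ becomes empty, which saves at least $\gamma_e$.

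Now close each gap by a walk through $v$ with at most $2r$ edges. By (i) and (iii), this costs at most $2r\gamma^q$ for commodity $q$. Reducing the resulting walks to simple paths does not increase the cost. Since the original routing was optimal,

$$\sum_{e\in E_X:\ \gamma_e\le\theta}\gamma_e\ \le\ 2r\sum_{q:\ \gamma^q\le\theta}\gamma^q .$$

Multiply by $\theta^{-2}$ and integrate over $\theta>0$. As $\int_\gamma^\infty\gamma\,\theta^{-2}\,d\theta=1$ for every $\gamma>0$, we obtain $|E_X|\le2rk$. ■

A *tree decomposition* of a graph is a tree whose vertices are labelled with node sets, called bags. Every edge must lie in some bag, and the bags containing any given node must form a nonempty subtree. The *treewidth* is the least possible size of a largest bag, minus one.

**Theorem 4.1** *(Campbell et al. [4, Theorem 1 and Corollary 11]) Let $C$ be a positive integer. Suppose that, for every integer $r\ge1$, each subgraph of $H$ of radius at most $r$ has at most $Cr$ nodes. Then $H$ has treewidth at most $49C^2+30C$, and at most $12C+1$ if $H$ is planar.*

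Put $\tau=49(2k+1)^2+30(2k+1)$ in general, and $\tau=24k+13$ if $G$ is planar.

**Theorem 4.2** *For every loading function and every $c\ge0$, some optimal routing has a support of treewidth at most $\tau$.*

**Proof.** There are finitely many routings. So a routing that is optimal for a positive rational vector close enough to $c$ is also optimal for $c$. After scaling, we may assume that $c$ is positive and integer.

Replace each edge $e$ by a path of $c_e$ edges of cost one. This preserves the routings, their costs, and planarity. In the support of an optimal routing in the new graph, a ball of radius $r$ is connected and has at most $2kr$ edges by Lemma 4.1. It therefore has at most $(2k+1)r$ nodes, and Theorem 4.1 applies with $C=2k+1$. The support in $G$ is obtained by contracting edges, which does not increase the treewidth. ■

## 5 Linking the Edge Capacity Polytopes

We assemble a routing from single edges, recording for each partial routing only its violation of flow conservation. The recursion is in the tradition of [8, 9]. Feldmann and Marx [12] exploit the treewidth of optimal solutions in a similar way for directed Steiner problems. The step from a recursion to a linear program follows Martin et al. [20].

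A *balance* is a vector $\beta\in\{-1,0,1\}^{V\times Q}$. Let $\mathcal B$ be the set of balances that have nonzero entries at no more than $\omega=\tau+2k+1$ nodes. Then $|\mathcal B|\le(3^kn)^\omega$. The *target* $\beta^*\in\mathcal B$ has entry $1$ at each $(s^q,q)$, entry $-1$ at each $(t^q,q)$, and zeros elsewhere.

A *pattern* on edge $e$ is a triple $\pi=(e,F,B)$ with $F,B\subseteq Q$ disjoint. It sends the commodities of $F$ forwards and those of $B$ backwards over $e$. Its balance $\beta_\pi$ has entry $1$ at $(v,q)$ if $q$ leaves $v$, entry $-1$ if $q$ enters $v$, and zeros elsewhere. We write $g_\pi=g(F,B)$, and the cost of $\pi$ is $c_eg_\pi$.

A *derivation* of $\beta$ is a finite rooted binary tree labelled with elements of $\mathcal B$, with $\beta$ at the root. Each leaf carries a pattern and is labelled with its balance. Each other vertex is labelled with the sum of the labels of its two children. The cost of a derivation is the total cost of the patterns at its leaves.

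**Lemma 5.1** *(i). Every derivation of $\beta^*$ yields a routing of no greater cost.*

*(ii). If a routing has a support $H$ of treewidth at most $\tau$, then $\beta^*$ has a derivation with exactly one leaf $(e,F_e,B_e)$ for each edge $e$ of $H$, and no other leaves.*

**Proof.** For each $q$, the leaves of a derivation of $\beta^*$ define an integer flow of value one from $s^q$ to $t^q$. Choose a simple directed path within this flow. In the resulting routing, $F_e$ and $B_e$ are contained in the unions of the corresponding sets of the leaves on $e$. Part (i) follows from monotonicity and subadditivity of $g$.

For (ii), take a rooted tree decomposition of $H$ with bags of size at most $\tau+1$, and add all terminals to all bags. Assign each edge to one bag that contains it. For a set $A$ of edges of $H$, let $\beta_A$ be the sum of the balances of their patterns. Its entries lie in $\{-1,0,1\}$, because the paths are simple. It vanishes at a non-terminal node $v$ if $A$ contains all or none of the edges of $H$ at $v$.

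For a vertex $t$ of the tree, let $A_t$ be the set of edges assigned to $t$ or its descendants. It is the disjoint union of the single edges assigned to $t$ and the sets $A_{t'}$ for the children $t'$ of $t$. Let $A$ be a union of some of these parts. If a node outside the bag of $t$ meets an edge of $A$, then that edge lies in some $A_{t'}$. All bags containing the node then belong to the subtree of $t'$, so all its edges lie in $A_{t'}\subseteq A$. Hence $\beta_A$ vanishes outside the bag of $t$, and $\beta_A\in\mathcal B$.

Working upwards in the tree, we can therefore join the nonempty parts one at a time. The final label is $\beta^*$. ■

Introduce a variable $z_\pi$ for every pattern, and a variable $y_{\beta'\beta''}$ for every ordered pair with $\beta',\beta'',\beta'+\beta''\in\mathcal B$. Consider the system

$$x_e\ge\sum_{\pi\text{ on }e}g_\pi z_\pi,\qquad \sum_{\pi\text{ on }e}z_\pi\le1\qquad\forall e\in E \tag{10}$$

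$$\sum_{\pi:\,\beta_\pi=\beta}z_\pi+\sum_{\beta'+\beta''=\beta}y_{\beta'\beta''}-\sum_{\beta'}(y_{\beta\beta'}+y_{\beta'\beta})=\begin{cases}1&\beta=\beta^*\\0&\text{otherwise}\end{cases}\qquad\forall\beta\in\mathcal B \tag{11}$$

$$y\ge0,\quad z\ge0. \tag{12}$$

Constraints (10) choose a convex combination of integer solutions on each edge, that is, a point of its edge capacity polytope. Equations (11) link these points. Multiplying them by $\beta$ and adding gives $\sum_\pi z_\pi\beta_\pi=\beta^*$, which is ordinary flow conservation.

For a general loading function, the capacity polyhedron is the convex hull of the capacity vectors of all routings, plus $\mathbb R^E_+$. For our two models this agrees with Section 2.

**Theorem 5.1** *Let $G$ be undirected and let $g$ be a loading function on $k$ commodities.*

*(i). The projection of (10)–(12) onto the $x$-variables is the capacity polyhedron.*

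*(ii). The system has $(3^kn)^{O(k^2)}$ variables and constraints, and an optimal routing can be found with $(3^kn)^{O(k^2)}$ arithmetic operations. If $G$ is planar, both bounds improve to $(3^kn)^{O(k)}$.*

*In particular, the undirected and bidirected non-bifurcated problems are polynomially solvable for every fixed $k$.*

**Proof.** Both sets in (i) are polyhedra in $\mathbb R^E_+$ that are closed under adding nonnegative vectors. It suffices to show that every $c\ge0$ has the same minimum over both. Let $\mathrm{OPT}$ be the least cost of a routing.

Take an optimal routing as in Theorem 4.2, and its derivation from Lemma 5.1(ii). Let $z$ count the leaves by pattern, and let $y$ count the other vertices by the labels of their children. Every vertex except the root is a child exactly once, so (11) holds. With $x$ equal to the capacity vector of the routing, we have a solution of value $\mathrm{OPT}$.

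Conversely, let $\varphi(\beta)$ be the infimum of the costs of derivations of $\beta$, or $\infty$ if there is none. Put $\bar\varphi(\beta)=\min\{\varphi(\beta),\mathrm{OPT}\}$. By Lemma 5.1(i), $\bar\varphi(\beta^*)=\mathrm{OPT}$. By the definition of a derivation, and since costs are nonnegative,

$$\bar\varphi(\beta_\pi)\le c_eg_\pi\quad\text{for $\pi$ on $e$},\qquad\qquad \bar\varphi(\beta'+\beta'')\le\bar\varphi(\beta')+\bar\varphi(\beta'').$$

Given any solution of (10)–(12), multiply (11) by $\bar\varphi(\beta)$ and add. This gives

$$\mathrm{OPT}=\sum_\pi z_\pi\bar\varphi(\beta_\pi)+\sum_{\beta',\beta''}y_{\beta'\beta''}\bigl(\bar\varphi(\beta'+\beta'')-\bar\varphi(\beta')-\bar\varphi(\beta'')\bigr)\le\sum_ec_ex_e,$$

which proves (i).

The size bounds follow from $|\mathcal B|\le(3^kn)^\omega$. For the algorithm, let $\varphi_j(\beta)$ be the least cost of a derivation of $\beta$ with exactly $j$ leaves. The values $\varphi_1$ are read off from the patterns, and for $j\ge2$

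$$\varphi_j(\beta)=\min\{\varphi_i(\beta')+\varphi_{j-i}(\beta''):\ 1\le i<j,\ \ \beta',\beta''\in\mathcal B,\ \ \beta'+\beta''=\beta\}.$$

By Theorem 4.2 and Lemma 5.1, $\mathrm{OPT}=\min_{j\le|E|}\varphi_j(\beta^*)$. The recursion examines $O(|E|^2|\mathcal B|^2)$ sums. Backtracking and Lemma 5.1(i) give an optimal routing. ■

## 6 Dependence on the Number of Commodities

Under the Exponential Time Hypothesis (ETH), there is no computable function $h$ such that one can decide in time $h(p)N^{o(p)}$ whether a graph on $N$ nodes has a clique of size $p$ (Chen et al. [5]). We transfer this bound by a grid construction of a standard type (see [7, Chapter 14]).

**Theorem 6.1** *Under ETH, there is no computable function $h$ such that the undirected non-bifurcated problem can be solved in time $h(k)n^{o(k)}$. This holds even for planar networks with polynomially bounded data.*

**Proof.** Let $\Gamma$ be a graph on $\{1,\dots,N\}$, and put $R=pN$. Form a grid with $R$ rows and $R$ columns. Label both, in lexicographic order, with the pairs in $\{1,\dots,p\}\times\{1,\dots,N\}$. The crossing of row $(i,a)$ and column $(j,b)$ is *good* if $i=j$ and $a=b$, or if $i\ne j$ and $\{a,b\}$ is an edge of $\Gamma$.

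The crossing of the $\rho$-th row and the $\kappa$-th column is a node at position $(4\kappa,4\rho)$. At a good crossing, add a second node at $(4\kappa+1,4\rho+1)$ and a *diagonal* edge between the two. The row and the column both enter at the first node and leave from the second.

For each $i$ there is a row commodity with its own source at $(-4R,0)$ and its own sink at $(8R+4,0)$. These are joined to the left and right ends of all rows $(i,a)$. For each $j$ there is a column commodity with source at $(0,-4R)$ and sink at $(0,8R+4)$, joined likewise to all columns $(j,b)$. Each terminal is attached to a consecutive block of rows or columns, so the graph is planar. The cost of an edge is the distance between its ends in the maximum norm.

On a non-diagonal row edge the first coordinate changes strictly more than the second. On a non-diagonal column edge the reverse holds. Hence the shortest paths of a commodity are exactly its $N$ rows or columns, and they have length $\Lambda=12R+4$.

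Give each of the $k=2p$ commodities the demand $M+\frac12$, where $M=2p\Lambda+1$. If some path of a routing is not shortest, the cost is at least $M(2p\Lambda+1)>2p\Lambda(M+1)$. Otherwise, commodities share only diagonal edges, each of which carries at most two of them. The cost is then $2p\Lambda(M+1)$ minus the number of good crossings among the chosen rows $(i,a_i)$ and columns $(j,b_j)$.

Thus a cost of at most $2p\Lambda(M+1)-p^2$ is possible exactly when all $p^2$ crossings can be made good. This means that $a_i=b_i$ for all $i$ and that $a_1,\dots,a_p$ form a clique. Since $n=O(p^2N^2)$, the theorem follows. ■

## 7 The One-Way Model

If the total demand is at most one, the one-way model is the directed Steiner network problem, which is polynomially solvable for every fixed $k$ [11]. For general demands the boundary lies between two and three commodities. The positive case adapts the exchange argument for two pairs in the Steiner setting (see Li et al. [17]).

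**Proposition 7.1** *The one-way non-bifurcated problem with two commodities is polynomially solvable.*

**Proof.** We show that some optimal routing has a support of treewidth at most three. As in Theorem 4.2, we may assume that the costs are positive and that different arc sets have different total costs. Among the optimal routings $P^1,P^2$, take one that minimizes $c(P^1)+c(P^2)$.

Suppose that $u$ precedes $v$ on both paths, and that the two subpaths $R^1,R^2$ from $u$ to $v$ differ, say with $c(R^1)<c(R^2)$. Let $\mu=\lceil d^1+d^2\rceil-\lceil d^1\rceil$, so that $0\le\mu\le\lceil d^2\rceil$. Move commodity 2 to $R^1$. This saves at least $\mu$ units on each arc of $R^2\setminus R^1$ and adds at most $\mu$ units on each arc of $R^1\setminus R^2$. After removing cycles, we have an optimal routing with a shorter second path, a contradiction.

Hence $P^1$ and $P^2$ visit their maximal common subpaths in opposite orders. Suppress the inner nodes of these subpaths and of the paths between them. The ends of two consecutive common subpaths then form the bags of a tree decomposition, each of size at most four. Restoring the subdivisions and the pendant paths to the terminals keeps the treewidth at most three.

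Lemma 5.1 and the recursion of Theorem 5.1 do not use the symmetry of $g$. They therefore apply with the patterns $(a,F,\emptyset)$ on the arcs $a$. ■

For three commodities we use the following problem.

PATH WITH FORBIDDEN PAIRS (see [13, problem GT54])
INSTANCE: A digraph $\Gamma$ with a node $s$ without entering arcs, a node $t$ without leaving arcs, and a partition of the other nodes into pairs $\Pi_1,\dots,\Pi_m$.
QUESTION: Is there a directed path from $s$ to $t$ that contains at most one node of each pair?

The problem in [13] is $\mathcal{NP}$-complete for disjoint pairs. The form above is obtained by adding a new source and sink, and pairing each unpaired node with a new isolated node.

**Theorem 7.1** *The one-way non-bifurcated problem with binary encoded costs is $\mathcal{NP}$-hard for three commodities with demands $\frac32,\frac32,\frac12$.*

**Proof.** Put $L_j=(3m+4)5^{m-j}$, and build the following digraph.

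- For each $p\in\Pi_j$ there are nodes $p^-,p^0,p^+$, a *first arc* $(p^-,p^0)$ and a *second arc* $(p^0,p^+)$. These arcs have *level* $j$ and cost $L_j$.
- For $0\le j\le m$ there is a *gate* $(u_j,v_j)$ of cost one.
- For each $p\in\Pi_j$ there are arcs $(v_{j-1},p^-)$, $(p^0,u_j)$, $(v_j,p^0)$ and $(p^+,u_{j-1})$ of cost zero.
- For each arc $(p,r)$ of $\Gamma$ there is an arc $(p^+,r^-)$ of cost zero, where $s^+=s$ and $t^-=t$.

The commodities are $(u_0,v_m,\frac32)$, $(u_m,v_0,\frac32)$ and $(s,t,\frac12)$. The budget is $C=3(m+1)+4\sum_jL_j$. The choice of $L_j$ gives

$$4\sum_{i\le j}L_i+L_j=C+1\qquad(1\le j\le m). \tag{13}$$

Consider a routing of cost at most $C$. We prove by induction on $j$ that there are $p_i,r_i\in\Pi_i$ with the following properties.

(a) The path of commodity 1 begins with $u_0,v_0,p_1^-,p_1^0,u_1,v_1,\dots,p_j^-,p_j^0,u_j,v_j$.

(b) The path of commodity 2 ends with $u_j,v_j,r_j^0,r_j^+,\dots,u_1,v_1,r_1^0,r_1^+,u_0,v_0$.

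(c) On the levels $1,\dots,j$, commodity 1 uses no second arc and commodity 2 uses no first arc.

For $j=0$ this holds because a gate is the only arc leaving its tail and the only arc entering its head.

Assume it for $j-1$. If commodity 1 went from $v_{j-1}$ to a node $p^0$ with $p\in\Pi_{j-1}$, it would have to use a second arc of that level or revisit $u_{j-1}$. So it goes to a node $p_j^-$ and uses a first arc of level $j$. Similarly, if commodity 2 reached $u_{j-1}$ from a node $p^0$, it would have used a first arc of level $j-1$ or would visit $v_{j-1}$ twice. So it comes from a node $r_j^+$ and uses a second arc of level $j$.

Each of the levels $1,\dots,j$ thus needs at least four units of capacity. By (13), a fifth unit on level $j$ would exceed the budget. This gives (c), and (a) and (b) follow.

For $j=m$, the first two commodities need two units on the first arc of each $p_i$, two on the second arc of each $r_i$, and three on each gate. This exhausts the budget. The gates are full, so commodity 3 avoids all nodes $u_j$ and $v_j$. Its path therefore corresponds to a path from $s$ to $t$ in $\Gamma$. It can use the first arc of a node of $\Pi_i$ only if that node is $p_i$, so this path contains at most one node of each pair.

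Conversely, suppose $\Gamma$ has such a path. Let $p_i=r_i$ be its node in $\Pi_i$, or any node of $\Pi_i$ if it has none. Route commodities 1 and 2 as in (a) and (b), and commodity 3 along the given path. First and second arcs then have load at most two, and the cost is $C$. ■

## 8 Concluding Remarks

For a fixed number of commodities, the type of routing decides whether the undirected network loading problem has a compact exact formulation. With non-bifurcated routing, the edge capacity polytopes can be linked into one. With bifurcated routing, no polynomial number of inequalities and additional variables describes the capacity polyhedron, even for two commodities. The formulation of Section 5 is of theoretical rather than computational interest, since its exponent is large.

Several cases are not covered. Theorem 3.1 uses four terminals and demands that grow with the network. We have not treated bifurcated routing with three terminals, or the bidirected bifurcated model with two or three commodities. The costs in Theorem 7.1 grow exponentially, so that theorem does not settle the one-way model with polynomially bounded costs.
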